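# Sharp $L^q$ Bounds for Truncations of the Nested Dirichlet Process

Claude

*Autonomous unpublished manuscript*

Multicenter models based on the nested Dirichlet process are usually fitted by keeping $K$ distributions with $L$ atoms each. This practice rests on an upper bound for the $L^1$ distance between the exact and truncated laws of the subject-level parameters. We replace that bound by a two-sided estimate of the $L^q$ error of the likelihood ratio, for every $1\le q<\infty$. We assume fixed precisions $\alpha,\beta$, a nonatomic baseline measure, and $J\ge2$ centers with $n\ge2$ subjects each. The $q$th power of the error then agrees with an explicit sum of Poisson expectations, both capped at one, up to factors free of $J,n,K,L$. For fixed sample sizes the error has order $\{\alpha/(\alpha+2)\}^K+\{\beta/(\beta+2)\}^L$, exponentially smaller than the existing bound. For $q>1$ it vanishes if and only if $K-\ell_q\alpha\log J$ and $L-\ell_q\beta\log(nJ)$ both tend to infinity, where $\ell_q=(q-1)/\log q$. The upper bounds pass to marginal likelihoods and posterior distributions, averaged over the prior predictive law.

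KEY WORDS: Ewens sampling formula; Likelihood ratio; Nonparametric Bayes; Rényi divergence; Stick-breaking prior; Total variation.

## 1. INTRODUCTION

The nested Dirichlet process (NDP) of Rodríguez, Dunson, and Gelfand (2008) is a prior for a collection of distributions that clusters centers and, at the same time, subjects within centers. It involves two levels of infinite stick-breaking sums, and the standard sampler truncates both. The justification is Theorem B.1 of that article, which bounds the $L^1$ error of the truncation. The argument goes back to Ishwaran and James (2001, 2002) and controls the probability that some observation reaches the last stick.

This approach has been developed in several directions. Campbell, Huggins, How, and Broderick (2019) gave bounds for general normalized completely random measures. Total variation bounds for other two-level priors were obtained by Denti, Camerlenghi, Guindani, and Mira (2023), Burns and Daniels (2023), and Bhadra and Daniels (2026). Chakrabarti, Ni, Jiang, and Mallick (2026) treated the nested atoms model and found the same bounds as for the NDP. Nguyen, Huggins, Masoero, Mackey, and Broderick (2020) and Catalano and Lavenant (2024) compared truncations with other finite approximations.

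The closest result on necessary truncation levels is due to Ascolani (2026), who considered a single Dirichlet process (DP) mixture with data from a finite location mixture. There, a logarithmic number of atoms is sufficient to reproduce the posterior clustering, and it is necessary when the precision is large. The constants in the two directions are not matched.

Our work has two motivations. First, an upper bound does not show how large the error really is. Second, the $L^1$ distance is only the first absolute moment of the relative error. It does not control the variance of the ratio between truncated and exact marginal likelihoods, or the Kullback–Leibler, chi-squared, or Rényi divergences. We determine the order of the moment of every order $q\ge1$ whenever it is at most one. We know of no earlier result of this kind for $q>1$, even for a single DP.

The proofs use the description of stick-breaking samples due to Donnelly and Tavaré (1986) and Pitman and Yakubovich (2017). They also use the observation of Camerlenghi, Dunson, Lijoi, Prünster, and Rodríguez (2019) that one tie between two centers forces them to share a distribution.

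Section 2 reviews the model and the existing bound. Section 3 gives the main theorem and the resulting truncation levels. Section 4 treats predictive and posterior distributions, Section 5 gives a numerical illustration, and Section 6 discusses limitations. The main theorem is proved in the Appendixes.

## 2. THE NESTED DIRICHLET PROCESS AND ITS TRUNCATION

The $\mathsf{GEM}(a)$ weights are $v_l\prod_{s<l}(1-v_s)$, $l\ge1$, with $v_l$ iid $\mathsf{beta}(1,a)$. Truncation at level $T$ sets $v_T=1$. Equivalently, it replaces every label $\xi$ drawn from the weights by $\min(\xi,T)$.

In the NDP, the center labels $\zeta_1,\dots,\zeta_J$ are drawn from one $\mathsf{GEM}(\alpha)$ sequence. Each possible center label $k$ has its own independent $\mathsf{GEM}(\beta)$ sequence and iid atoms $\theta^*_{lk}\sim H$. Subject $i\le n$ of center $j$ draws a label $\xi_{ij}$ from the sequence indexed by $\zeta_j$ and receives $\theta_{ij}=\theta^*_{\xi_{ij}\zeta_j}$. The $LK$ truncation cuts the first sequence at $K$ and all the others at $L$.

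We take $H$ to be nonatomic. Let $\sigma$ be the partition of the centers induced by the $\zeta_j$, and let $\tau$ be the partition of the subjects induced by ties in $\boldsymbol\theta=(\theta_{ij})$. Write $P=P^{\infty\infty}$ and $P^{LK}$ for the exact and truncated laws. Under both, the distinct values in $\boldsymbol\theta$ are iid from $H$ given $(\sigma,\tau)$. Theorem B.1 of Rodríguez et al. (2008) states that

$$
\int|P^{LK}(d\boldsymbol\theta)-P(d\boldsymbol\theta)|\le\epsilon^{LK}
=4\left(1-\Big[1-\Big(\frac{\alpha}{1+\alpha}\Big)^{K-1}\Big]^{J}\Big[1-\Big(\frac{\beta}{1+\beta}\Big)^{L-1}\Big]^{nJ}\right),\tag{1}
$$

and hence that the same bound holds for the prior predictive distributions.

Let $\Lambda$ be the density of $P^{LK}$ with respect to $P$ for $\boldsymbol\theta$, and let $\tilde\Lambda$ be the density for the pair $(\sigma,\boldsymbol\theta)$. With norms taken under $P$, define

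$$
\Delta_q=\|\Lambda-1\|_q,\qquad \tilde\Delta_q=\|\tilde\Lambda-1\|_q .
$$

Then $\Delta_1$ is the left side of (1), $\Delta_2^2$ is the chi-squared divergence, and $\Delta_1\le\Delta_q\le\tilde\Delta_q$ by Jensen's inequality.

## 3. THE TRUNCATION ERROR

### 3.1 Two-Sided Bounds

Fix $q\ge1$. For $a>0$, put $\rho_a=a/(a+2)$ and

$$
\varphi_a(x)=\begin{cases}q^{x},&x\ge0,\\ \rho_a^{\,q|x|},&x<0,\end{cases}
\qquad
R_a(N,T)=\mathbb E\,\varphi_a(Z-T),\quad Z\sim\mathsf{Poisson}(a\log N),
$$

with $R_a(N,\infty)=0$. The two levels of the NDP contribute

$$
R^{\rm top}=R_\alpha(J,K),\qquad R^{\rm bot}=\sum_{m=1}^J\frac{R_\beta(mn,L)}{m}.
$$

**Theorem 1.** Let $\alpha,\beta>0$ and $1\le q<\infty$, and let $H$ be nonatomic. There are constants $c,C>0$, depending only on $(\alpha,\beta,q)$, such that for all $J,n\ge2$ and $1\le K,L\le\infty$,

$$
c\min\{1,R^{\rm top}+R^{\rm bot}\}\le\min\{1,\Delta_q^q\}\le\min\{1,\tilde\Delta_q^q\}\le C\min\{1,R^{\rm top}+R^{\rm bot}\}.
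$$

For $q>1$, $R^{\rm bot}$ may be replaced by $R_\beta(nJ,L)$.

The variable $Z$ plays the role of the number of occupied atoms. When $Z<T$, each spare atom reduces the relative error by a factor $\rho_a$. When $Z>T$, the last atom absorbs several clusters. This produces partitions that are rare under the exact prior, and each absorbed cluster multiplies the $q$th moment by $q$.

The lower bound concerns $\boldsymbol\theta$ alone, from which $\sigma$ cannot in general be recovered. Its proof must therefore exclude cancellation, both among the possible values of $\sigma$ and between the two levels.

The upper bounds extend to arbitrary $H$ by attaching an independent uniform mark to each atom. They also extend to unequal center sizes by taking $n$ to be the largest. In both cases, discarding information cannot increase the norms.

For $q=1$, an elementary argument gives explicit constants, although not the sharp dependence on $J$ and $n$.

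**Proposition 1.** For $J\ge2$,

$$
\frac{2(\alpha\rho_\alpha^{K-1}+\beta\rho_\beta^{L-1})}{(1+\alpha)(1+\beta)}\le\Delta_1\le
\frac{J(J-1)\alpha}{1+\alpha}\rho_\alpha^{K-1}
+\Big\{Jn(n-1)+\frac{J(J-1)n^2}{1+\alpha}\Big\}\frac{\beta}{1+\beta}\rho_\beta^{L-1}.\tag{2}
$$

*Proof.* Two labels drawn from $\mathsf{GEM}(a)$ are both at least $T$ with probability $\{\mathbb E(1-v_1)^2\}^{T-1}=\rho_a^{T-1}$. Given this, they differ with probability $a/(1+a)$. Truncation changes a partition only if some pair has both properties.

Pass from $P$ to $P^{L\infty}$, with a union bound over pairs of subjects in the same block of $\sigma$. Then pass to $P^{LK}$, which changes only the law of $\sigma$, with a union bound over pairs of centers. The $L^1$ distance is at most twice the probability that a coupling fails, which gives the upper bound. The lower bound follows from

$$
P^{LK}(\theta_{11}=\theta_{12})=\frac{(1+\alpha\rho_\alpha^{K-1})(1+\beta\rho_\beta^{L-1})}{(1+\alpha)(1+\beta)}.\tag{3}
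$$

∎

### 3.2 Necessary and Sufficient Truncation Levels

**Corollary 1.** Under the assumptions of Theorem 1, let $(J,n,K,L)$ vary along a sequence, with $\alpha$ and $\beta$ fixed.

(a) Let $q>1$ and $\ell_q=(q-1)/\log q$. Then $\Delta_q\to0$ if and only if

$$
K-\ell_q\,\alpha\log J\to\infty\qquad\text{and}\qquad L-\ell_q\,\beta\log(nJ)\to\infty.\tag{4}
$$

The same condition is necessary and sufficient for the Rényi divergence $(q-1)^{-1}\log\mathbb E\Lambda^q$ to vanish.

(b) Let $J\to\infty$ and fix $\varepsilon>0$. If $K\ge(1+\varepsilon)\alpha\log J$ and $L\ge(1+\varepsilon)\beta\log(nJ)$, then $\Delta_1$ and the Kullback–Leibler divergence $\mathbb E(\Lambda\log\Lambda)$ tend to zero. If $K\le(1-\varepsilon)\alpha\log J$ or $L\le(1-\varepsilon)\beta\log(nJ)$, both stay bounded away from zero.

*Proof.* For (a), compare $R_a(N,T)$ with $\mathbb Eq^{Z-T}=N^{a(q-1)}q^{-T}$. If either tends to zero, then $Z-T\to-\infty$ in probability. The function $\varphi_a(x)-q^x$ is bounded and vanishes at $-\infty$, so the other also tends to zero. Theorem 1 now gives (4). Since $\|(1+\Lambda)/2\|_q\ge1$, uniform convexity of $L^q$ shows that $\|\Lambda\|_q\to1$ if and only if $\Delta_q\to0$.

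For the first claim in (b), choose $q>1$ with $\ell_q<1+\varepsilon$ and use $\mathbb E(\Lambda\log\Lambda)\le(q-1)^{-1}\log\mathbb E\Lambda^q$. For the second, use Theorem 1 with $q=1$, the bound $R_a(N,T)\ge\mathbb P(Z\ge T)$, and Pinsker's inequality. ∎

### 3.3 Comparison With the Existing Bound

For fixed $J,n$ and $K,L\to\infty$, Theorem 1 and (A.1) show that $\Delta_q$ has exact order $\rho_\alpha^K+\rho_\beta^L$ for every $q$. Bound (1) has $a/(a+1)$ in place of $a/(a+2)$. These two bases govern the first and second moments of the residual stick, which were computed by Ishwaran and James (2001). The second moment is the relevant one, because a single cluster on the last stick causes no error.

For growing samples, $\epsilon^{LK}\to0$ requires that $K-\log J/\log(1+1/\alpha)$ and $L-\log(nJ)/\log(1+1/\beta)$ tend to infinity. These are the two conditions in (4), with $q=1+1/\alpha$ and $q=1+1/\beta$ respectively. Levels chosen from (1) are therefore larger than total variation requires. They already ensure $\Delta_q\to0$ for $q=1+1/\max(\alpha,\beta)$.

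## 4. PREDICTIVE AND POSTERIOR DISTRIBUTIONS

Suppose that the data $\mathbf y$ are generated from $\boldsymbol\theta$ by the same kernel under both priors. Let $r(\mathbf y)$ be the ratio of the truncated to the exact marginal likelihood. Let $d(\mathbf y)$ be the largest difference between the two posterior probabilities of an event in $(\sigma,\boldsymbol\theta)$, with $d=1$ where $r=0$.

**Corollary 2.** For any kernel and $q\ge1$, under the exact prior predictive law,

$$
\|r-1\|_q\le\Delta_q,\qquad\|d\|_q\le\tilde\Delta_q .
$$

*Proof.* We have $r=\mathbb E(\Lambda\mid\mathbf y)=\mathbb E(\tilde\Lambda\mid\mathbf y)$. Where $r>0$, the truncated posterior has density $\tilde\Lambda/r$ with respect to the exact one, so

$$
2d=\mathbb E(|\tilde\Lambda/r-1|\mid\mathbf y)\le|1-r|+\mathbb E(|\tilde\Lambda-1|\mid\mathbf y)\le2\,\mathbb E(|\tilde\Lambda-1|\mid\mathbf y).
$$

The resulting bound on $d$ also holds where $r=0$. Jensen's inequality gives both claims. ∎

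Together with Theorem 1, this supplies finite-sample rates, averaged over the data, for the posterior convergence in Corollary B.1 of Rodríguez et al. (2008).

For fixed sample sizes, the geometric rate cannot be improved for any informative kernel. Suppose that the $y_{ij}$ are conditionally independent with laws $p(\cdot\mid\theta_{ij})$, and that $p(\mathcal Y\mid\theta)$ has variance $s^2>0$ under $H$ for some set $\mathcal Y$. The probability that $y_{11},y_{12}\in\mathcal Y$ is a constant plus $s^2$ times (3). Hence $\|r-1\|_1$ is at least $s^2$ times the left side of (2).

## 5. ILLUSTRATION

Rodríguez et al. (2008) used $K=35$ and $L=55$. Take $J=50$, $n=500$, and $\alpha=\beta=3$, which is near the upper end of their hyperpriors. Bound (1) is about $2.9\times10^{-2}$, whereas the upper bound in (2) is about $1.8\times10^{-4}$.

The choice of norm also matters. Since $\ell_2\approx1.44$ and $\ell_4\approx2.16$, chi-squared accuracy asymptotically needs 44% more atoms at each level than total variation accuracy. Fourth-moment accuracy needs more than twice as many.

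## 6. DISCUSSION

Theorem 1 identifies the order of the quantity bounded in (1), and of its higher-moment analogues, uniformly in the sample sizes and truncation levels. It has three limitations. The constants depend on $\alpha$ and $\beta$, so the theorem cannot simply be integrated against a hyperprior, although the upper bound in (2) can. The lower bound uses $n\ge2$, which allows ties to reveal most of the clustering of centers. Finally, the necessity statements in Corollary 1 concern the law of $\boldsymbol\theta$. For a particular smooth kernel, smaller levels may suffice for the law of $\mathbf y$.

## APPENDIX A: A SINGLE TRUNCATED DIRICHLET PROCESS

Throughout the Appendixes, $c$ and $C$ are positive constants that may change from line to line. Unless otherwise stated, they depend only on the precisions and $q$. The symbol $\asymp$ denotes two-sided bounds with such constants. The rising factorial satisfies $(x)_N\asymp N!\,(N+1)^{x-1}$ for fixed $x>0$.

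In this Appendix we drop the subscript $a$. Put $z_-=\min(q,\rho^{-q})$ and $z_+=\max(q,\rho^{-q})$. For integers $x$ we have $z_-\le\varphi(x+1)/\varphi(x)\le z_+$. Adding an independent Poisson variable to $Z$ therefore gives, for $1\le N\le N'$,

$$
R(1,T)=\rho^{qT},\qquad
\Big(\frac{N'}N\Big)^{a(z_--1)}\le\frac{R(N',T)}{R(N,T)}\le\Big(\frac{N'}N\Big)^{a(z_+-1)}.\tag{A.1}
$$

Similarly, suppose that an integer variable $X$ is stochastically smaller than $Z+Y$, where $Y\ge0$ is integer valued and independent of $Z$. Then

$$
\mathbb E\varphi(X-T)\le R(N,T)\,\mathbb Ez_+^Y.\tag{A.2}
$$

Draw $N\ge2$ labels from $\mathsf{GEM}(a)$. Let $\pi$ be their partition and $k$ its number of blocks, and put $x_m=a/(a+m)$. We use three known facts.

1. A partition with block sizes $s_1,\dots,s_k$ has probability $a^k\prod_i(s_i-1)!/(a)_N$ (Ewens 1972; Antoniak 1974). We call this law $\mathsf{Ewens}(a)$. It gives $\mathbb Ez^k=(az)_N/(a)_N$.
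2. For $m<N$, let $g_m$ be the $m$th largest label minus the $(m+1)$th largest, counting multiplicities. Let $g_N$ be the smallest label minus one. The $g_m$ are independent, with $\mathbb P(g_m\ge j)=x_m^j$ for $j\ge0$ (Pitman and Yakubovich 2017, thm. 1.1).
3. Given $\pi$, the blocks listed by increasing label are in size-biased order (Donnelly and Tavaré 1986; see Pitman and Yakubovich 2017, eq. 3.4).

Let $\vec\pi$ be the partition ordered in this way, with block sizes $s_1,\dots,s_k$, and put $m_i=s_i+\dots+s_k$. By fact 2 and exchangeability, given $\vec\pi$, block $i$ has label $i+\gamma_1+\dots+\gamma_i$. Here the $\gamma_i$ are independent and

$$
\mathbb P(\gamma_i\ge j\mid\vec\pi)=x_{m_i}^j,\qquad
\mathbb E(z^{\gamma_i}\mid\vec\pi)=\Big\{1-\frac{a(z-1)}{m_i}\Big\}^{-1}\quad(1\le z<1/x_{m_i}).\tag{A.3}
$$

Let $M$ be the number of draws with label at least $T$, and let $\kappa$ be the number of distinct labels among them. Let $\pi^T$ be the partition after truncation, and let $\lambda$ be the density of its law with respect to $\mathsf{Ewens}(a)$. By exchangeability, $\lambda$ depends only on the block sizes.

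Finally, put $h(0)=1$ and $h(m)=\prod_{j=1}^{m-1}(1+a/j)\asymp m^a$ for $m\ge1$. Thus $1/h(m)$ is the probability that $m$ draws form a single block.

**Lemma A.1.** We have $\lambda(\pi)=\mathbb E\{h(M)\mathbf 1_{\kappa\le1}\mid\pi\}=1+U(\pi)-V(\pi)$, where

$$
U=\mathbb E[\{h(M)-1\}\mathbf 1_{\kappa\le1}\mid\pi]\ge0,\qquad V=\mathbb P(\kappa\ge2\mid\pi).
$$

*Proof.* Given the truncated labels, the $M$ draws with label at least $T$ have an $\mathsf{Ewens}(a)$ partition. So $\kappa\le1$ has conditional probability $1/h(M)$, and on this event $\pi^T=\pi$. Hence $\mathbb Ef(\pi^T)=\mathbb E\{f(\pi)h(M)\mathbf 1_{\kappa\le1}\}$ for every $f$. ∎

**Lemma A.2.** The following bounds hold.

(a) $\mathbb E|\lambda-1|^q\le CR(N,T)$.

(b) $|\lambda(\pi)-1|\le CN^{a+2}\rho^{T-k}$.

(c) Let $t>0$, $0<\delta\le1$, and $S(\pi)=\sum_{b\in\pi}(|b|/N)^\delta$. Then $\mathbb E(\lambda^qe^{tS})\le C\{1+R(N,T)\}$, where $C$ may also depend on $t$ and $\delta$.

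*Proof. Step 1.* If $M\ge2$, then $k+\sum_{i:m_i\ge2}\gamma_i\ge T$. At most one $m_i$ equals 2. The corresponding term, taken to be zero if absent, is at least $j$ with probability at most $\rho^j$ for every integer $j$. Applying (A.3) with $z=1/\rho$ to the other terms gives

$$
\mathbb P(M\ge2\mid\vec\pi)\le\rho^{T-k}W,\qquad W=\prod_{i:m_i\ge3}\frac{m_i}{m_i-2}\in[1,N^2].
$$

Since $|h(M)\mathbf 1_{\kappa\le1}-1|\le h(N)\mathbf 1_{M\ge2}$, this proves (b). It also shows that $\mathbb P(M\ge2\mid\vec\pi)^q\le\varphi(k-T)W^q$.

The indicators $B_m=\mathbf 1_{g_m>0}$ are independent with odds $a/m$. Moreover, $k=1+\sum_{m<N}B_m$ and $W\le3\prod_{3\le m<N}\{m/(m-2)\}^{B_m}$. Reweight their law by the $q$th power of this product. The normalizing constant is $\prod_m\{1+O(m^{-2})\}\le C$, and the indicators remain independent, with odds $a/m+O(m^{-2})$.

An indicator with odds $o$ is stochastically smaller than $\mathsf{Poisson}(o)$, and the new odds sum to at most $a\log N+C$. Thus (A.2) yields

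$$
\mathbb E\{\mathbb P(M\ge2\mid\vec\pi)^q\}\le CR(N,T).\tag{A.4}
$$

*Step 2.* Choose an integer $m_0\ge2$ with $z_+e^tx_{m_0}\le1/2$, and put

$$
\Gamma=\sum_{m=m_0}^Ng_m,\qquad S'=\sum_{m=m_0}^N(m/N)^\delta g_m .
$$

Subadditivity and $s_i\le m_i$ give $S(\pi^T)\le S(\pi)\le m_0+S'$.

Reweighting by $e^{tS'}$ leaves these gaps independent and geometric, with parameters $x'_m=x_m\exp\{t(m/N)^\delta\}$. We have $\sum_m(x'_m-x_m)\le C\sum_mm^{-1}(m/N)^\delta\le C$. Consequently,

$$
\mathbb Ee^{tS'}=\prod_m\frac{1-x_m}{1-x_m'}\le C,\qquad\sum_mx'_m\le a\log N+C.
$$

A geometric variable with parameter $x$ is distributed as $\sum_{j\ge1}jY_j$, with independent $Y_j\sim\mathsf{Poisson}(x^j/j)$. Under the reweighted law, $\Gamma$ is therefore a $\mathsf{Poisson}(\sum_mx'_m)$ variable plus an independent $Y$ with $\log\mathbb Ez_+^Y\le\sum_m(z_+x'_m)^2\le C$. By (A.2),

$$
\mathbb E\{\varphi(\Gamma-T)e^{tS'}\}\le CR(N,T).
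$$

On $\{M\ge m_0\}$, the $m_0$th largest label is $1+\Gamma\ge T$. Hence $\kappa\le m_0+\Gamma+1-T$ and $q^\kappa\le C\varphi(\Gamma-T)$. Given the truncated labels, $q^\kappa$ has mean $(aq)_M/(a)_M\asymp h(M)^{q-1}$. Conditioning on those labels gives

$$
\begin{aligned}
\mathbb E\{h(M)^qe^{tS(\pi)};\,\kappa\le1,\,M\ge m_0\}
&=\mathbb E\{h(M)^{q-1}e^{tS(\pi^T)};\,M\ge m_0\}\\
&\le C\,\mathbb E\{q^\kappa e^{tS(\pi^T)};\,M\ge m_0\}\le CR(N,T).
\end{aligned}\tag{A.5}
$$

*Step 3.* Lemma A.1 gives

$$
|\lambda-1|\le h(m_0)\,\mathbb P(M\ge2\mid\pi)+\mathbb E\{h(M)\mathbf 1_{\kappa\le1,\,M\ge m_0}\mid\pi\}.
$$

Part (a) follows from Jensen's inequality, (A.4), and (A.5) with $t=\delta=1$. For (c), Jensen's inequality bounds $\mathbb E(\lambda^qe^{tS})$ by the left side of (A.5) plus $h(m_0)^q\mathbb Ee^{tS}$. The last term is at most $C$. ∎

The lower bounds use partitions with few small blocks. Define

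$$
I(\pi)=\sum_{b\in\pi}|b|^{-1},\qquad A=2+2eaz_+,\qquad D=1+2\log(12A),\qquad i_*=\tfrac A2\log N.
$$

Values of $Z$ above $i_*$ can be ignored, because

$$
\mathbb E\{\varphi(Z-T);Z>i_*\}\le\rho^{qT}e^{-i_*}\mathbb E(ez_+)^Z\le\rho^{qT}/N\le R(N,T)/2.\tag{A.6}
$$

**Lemma A.3.** Let $u\ge1$ be real and $i\ge0$ an integer. If $v=\log(N/u)\ge D+i/A$, then

$$
\mathbb P(k=i+1,\ I\le1/u)\ge cN^{-a}(av)^i/i!.
$$

*Proof.* For $i=0$ the probability is $1/h(N)$. For $i\ge1$, let $\mathcal I$ be the set of integers in $[12Au,N/(12A)]$, and let $\mu=\sum_{s\in\mathcal I}1/s$. Then $\mu\ge v-D\ge i/A$.

Draw $s_1,\dots,s_i$ independently from $\mathcal I$ with probabilities $1/(\mu s)$. We have $\mathbb E\sum s_j\le N/12$ and $\mathbb E\sum s_j^{-1}\le1/(6u)$. By Markov's inequality, with probability at least $1/2$, both $\sum s_j<N/2$ and $\sum s_j^{-1}\le1/(2u)$.

Complete such a list with one block of size $N-\sum s_j>N/2$. The resulting partition has $I\le1/u$, because $N\ge4u$. Summing the Ewens formula over these partitions gives at least

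$$
\frac{N!}{(a)_N}\frac{a^{i+1}}{i!}\frac1N\frac{\mu^i}2=\frac{(a\mu)^i}{2h(N)\,i!}.
$$

Finally, $(v/\mu)^i\le(1+D/\mu)^i\le e^{AD}$. ∎

## APPENDIX B: THE UPPER BOUND

Under $P$, the partition $\sigma$ is $\mathsf{Ewens}(\alpha)$. Given $\sigma$, the partitions $\tau_b$ of the subjects in its blocks $b$ are independent $\mathsf{Ewens}(\beta)$. The truncated law has the same conditional independence, so

$$
\tilde\Lambda=\lambda(\sigma)\prod_{b\in\sigma}\lambda_b(\tau_b),\qquad\Lambda=\mathbb E(\tilde\Lambda\mid\tau).\tag{B.1}
$$

Here $\lambda$ has $(a,N,T)=(\alpha,J,K)$, and $\lambda_b$ has $(a,N,T)=(\beta,n|b|,L)$. From (A.1),

$$
R^{\rm bot}\ge cR_\beta(nJ,L)\quad\text{for }q\ge1,\qquad R^{\rm bot}\le CR_\beta(nJ,L)\quad\text{for }q>1.\tag{B.2}
$$

This proves the last sentence of Theorem 1. We also need the expected number of blocks of $\sigma$ of size $m$, which is

$$
\nu_m=\binom Jm\frac{\alpha(m-1)!\,(\alpha)_{J-m}}{(\alpha)_J}\asymp\frac1m\Big(\frac{J-m+1}J\Big)^{\alpha-1}.\tag{B.3}
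$$

**Lemma B.1.** If $R^{\rm top},R^{\rm bot}\le C_0$, then $\|\tilde\Lambda-\lambda(\sigma)\|_q\le C(R^{\rm bot})^{1/q}$, where $C$ may also depend on $C_0$.

*Proof.* Given $\sigma$, the $\lambda_b$ are independent and nonnegative with mean one.

Let $q=1$. Telescoping and Lemma A.2(a) bound the conditional mean of $|\prod_b\lambda_b-1|$ by $C\sum_bR_\beta(n|b|,L)$. The factor $\lambda(\sigma)$ changes the law of $\sigma$ to that of its truncation, which has at most one block not present before truncation. By (B.2) and (B.3), the total is at most $C\sum_m\nu_mR_\beta(mn,L)+CR_\beta(nJ,L)\le CR^{\rm bot}$.

Let $q>1$, and put $\delta=\min\{1,\beta(z_--1)/q\}>0$, with $z_-$ computed for $a=\beta$. Lemma A.2(a), (A.1), and (B.2) give $\|\lambda_b-1\|_q\le\varepsilon(|b|/J)^\delta$, where $\varepsilon=C(R^{\rm bot})^{1/q}$ is at most a constant $t$. Expanding the product and using independence bounds the conditional $L^q$ norm of $\prod_b\lambda_b-1$ by

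$$
\prod_b(1+\|\lambda_b-1\|_q)-1\le e^{\varepsilon S(\sigma)}-1\le(\varepsilon/t)e^{tS(\sigma)}.
$$

Now apply Lemma A.2(c) with $qt$ in place of $t$. ∎

If $R^{\rm top}+R^{\rm bot}\le1$, Lemmas A.2(a) and B.1 give the upper bound in Theorem 1. Otherwise that bound is trivial.

## APPENDIX C: THE LOWER BOUND

Assume that $J,n\ge2$. Proposition 1 gives

$$
\Delta_q\ge c(\rho_\alpha^K+\rho_\beta^L).\tag{C.1}
$$

Link two centers if they share a value of $\theta$, and let $\hat\sigma$ be the partition of the centers into connected components. It is a function of $\tau$ and refines $\sigma$. We call a partition of the subjects of a set of centers *connected* if it links those centers into one component.

Put $w(m)=\alpha(m-1)!/(\beta)_{nm}$. The Ewens formula shows that

$$
P(\sigma\mid\tau)\propto\prod_{b\in\sigma}w(|b|)\quad\text{on the coarsenings }\sigma\text{ of }\hat\sigma.\tag{C.2}
$$

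In particular, this conditional law depends on $\tau$ only through $\hat\sigma$.

**Lemma C.1.** An $\mathsf{Ewens}(\beta)$ partition of the subjects of $m$ centers is connected with probability $\chi_m\ge e^{-C/m}$. Moreover, there is $c_1>0$ such that, for every partition $\pi$ of the centers with $I(\pi)\le1$,

$$
P(\hat\sigma=\pi)\ge c_1P(\sigma=\pi),\qquad P(\sigma=\pi\mid\hat\sigma=\pi)\ge c_1 .
$$

*Proof.* For $1\le s\le t$, let

$$
\omega(s,t)=\binom{s+t}s\frac{(\beta)_{ns}(\beta)_{nt}}{(\beta)_{n(s+t)}}.
$$

The fraction is the probability of no tie between two given disjoint sets of $s$ and $t$ centers, so it decreases in $n$. At $n=2$ it is at most $Cs^{\beta-1}\binom{2s+2t}{2s}^{-1}\le Cs^{\beta-1}\binom{s+t}s^{-2}$. Since $\binom{s+t}s\ge2^{s-1}t$, we obtain $\omega(s,t)\le C/(s^2t)$.

A union bound gives $1-\chi_m\le\sum_{s\le m/2}\omega(s,m-s)\le C/m$. Also, $\chi_m$ is at least the probability that the first subjects of all $m$ centers tie, which is positive and free of $n$. Together these give $\chi_m\ge e^{-C/m}$. It follows that $P(\hat\sigma=\pi\mid\sigma=\pi)\ge e^{-CI(\pi)}$, which proves the first inequality.

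For the second, note that

$$
\frac{w(s+t)}{w(s)w(t)}=\frac{st\,\omega(s,t)}{\alpha(s+t)}\le\frac C{st}.
$$

Number the blocks of $\pi$, with sizes $s_i$. Build each block of a coarsening by attaching its constituents one at a time to the lowest-numbered one. Attaching block $j$ to the union started at block $i$ multiplies the weight in (C.2) by at most $C/(s_is_j)$. Distinct coarsenings use distinct sets of pairs $(i,j)$. Their total weight, relative to that of $\pi$, is thus at most $\prod_{i<j}\{1+C/(s_is_j)\}\le e^{CI(\pi)^2}$. ∎

**Lemma C.2.** Let $\hat\lambda(\hat\sigma)=\mathbb E\{\lambda(\sigma)\mid\tau\}$. Then $\mathbb E|\hat\lambda-1|^q\ge cR^{\rm top}$.

*Proof.* Use the notation of Appendix A with $(a,N,T)=(\alpha,J,K)$ and $K<\infty$. Note that $\hat\lambda$ is the density $\Lambda$ for $L=\infty$. For bounded $N$ the claim therefore follows from (C.1) and (A.1). We fix a small constant $\eta\in(0,1/2)$ below and then take $N$ large. By (A.6), it suffices to bound $\mathbb E|\hat\lambda-1|^q$ below by a multiple of each of

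$$
E_1=\mathbb E\{\varphi(Z-T);Z\le\min(T-2,i_*)\},\qquad E_2=\mathbb E\{\varphi(Z-T);T-1\le Z\le i_*\}.
$$

*The term $E_1$.* Let $\mathcal S$ consist of the partitions with one block of size two whose other blocks have reciprocal sizes summing to at most $\eta$. Take $\pi\in\mathcal S$ with $k\le T$ blocks.

In size-biased order, the pair is last with probability at least $1-2\eta$. Given such an order, the event $\{\gamma_1=\dots=\gamma_{k-1}=0,\ \gamma_k\ge T-k\}$ has probability at least $(1-a\eta)\rho^{T-k}$. On this event $M=2$ and $\kappa=1$. Since $h(2)-1=a$, for small $\eta$ we have

$$
U(\pi)\ge(a/2)\rho^{T-k}.
$$

Now let $\pi'$ be any coarsening of $\pi$, including $\pi$ itself, with $k'\le k$ blocks. In every ordering of $\pi'$, we have $\sum_{i<k'}1/m_i\le\eta$. Indeed, if the pair is block $j$, use $m_i\ge s_i$ for $i<j$ and $m_i\ge s_{i+1}$ for $i\ge j$. If the pair has been merged, use $I(\pi')\le\eta$.

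The event $\kappa\ge2$ requires $\sum_{i<k'}\gamma_i\ge T-k+1$. Suppose that $2a\eta\le\rho$, and apply Markov's inequality and (A.3) with $z=1/(2a\eta)$. The product of the generating functions is at most $(1-az\eta)^{-1}=2$, so

$$
V(\pi')\le2(2a\eta)^{T-k+1}\le4a\eta\,\rho^{T-k}.
$$

With $\eta\le c_1/16$, Lemmas A.1 and C.1 give $\hat\lambda(\pi)-1\ge(c_1a/4)\rho^{T-k}$.

Write $\mathbb P_{N-2}$ for the Ewens law on $N-2$ items. For $i\le i_*$ and large $N$, Lemma A.3 with $u=1/\eta$ gives

$$
P(\sigma\in\mathcal S,\ k=i+2)=\binom N2\frac{a\,(a)_{N-2}}{(a)_N}\,\mathbb P_{N-2}(k=i+1,\ I\le\eta)\ge c\,\mathbb P(Z=i).
$$

Here we used $[\log\{\eta(N-2)\}/\log N]^{i}\ge c$. Summing over $i\le\min(T-2,i_*)$ and using the first inequality of Lemma C.1 gives $\mathbb E|\hat\lambda-1|^q\ge cE_1$.

*The term $E_2$.* Put $i=T-1$. We may assume that $i\le i_*$, since otherwise $E_2=0$. Let $\pi$ have $T$ blocks and $I(\pi)\le\eta$. With conditional probability at least $1-a\eta$, we have $\gamma_1=\dots=\gamma_{T-1}=0$, and then $\kappa=1$ and $M\ge1/I(\pi)$. Thus $\hat\lambda(\pi)\ge c_1\lambda(\pi)\ge c_2I(\pi)^{-a}$, where $c_2$ is the same for all small $\eta$.

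Choose $\eta$ so that also $c_2\eta^{-a}\ge2$. Then $\hat\lambda(\pi)-1\ge(c_2/2)I(\pi)^{-a}$. By Lemmas C.1 and A.3 and the substitution $u=Ne^{-v}$,

$$
\mathbb E|\hat\lambda-1|^q\ge c\int_{1/\eta}^\infty u^{aq-1}\,\mathbb P(k=T,\ I\le1/u)\,du\ge c\int_{D+i/A}^{\log(\eta N)}F(v)\,dv,
$$

where $F(v)=N^{a(q-1)}e^{-aqv}(av)^i/i!$.

For large $N$, the last interval has length at least one. Its endpoints are within a constant of $i/A$ and $\log N$. The derivative $(\log F)'=i/v-aq$ is at least 1 on $(0,i/A]$, so $\int_0^{i/A}F\le F(i/A)$. Beyond $i/A$, the derivative is at most $A$ in absolute value. The last integral is therefore at least a constant times

$$
F(\log N)+aq\int_0^{\log N}F(v)\,dv=\mathbb E(q^{Z-i};Z\ge i)\ge E_2 .
$$

The equality is the usual identity between gamma and Poisson tails. ∎

The precision $\alpha$ in Lemma C.2 is arbitrary. Jensen's inequality and Lemma A.2(a) therefore give, for a single DP with any precision $a$ and $N\ge2$,

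$$
\mathbb E|\lambda-1|^q\asymp R_a(N,T).\tag{C.3}
$$

**Lemma C.3.** Consider an $\mathsf{Ewens}(\beta)$ partition of the $N=mn$ subjects of $m$ centers, with density $\lambda$ for truncation at $L$. Let $\mathcal D$ be the event that the partition is not connected. Then

$$
\mathbb E(|\lambda-1|^q;\mathcal D)\le CN^{-1/4}R_\beta(N,L).
$$

*Proof.* Condition on the block sizes. A given set of $j$ subjects is a union of blocks with probability at most $\min\{2^k,(k+1)^j\}/\binom Nj$. For $j=ns$, we have $\binom ms^2\le\binom Nj$ because $n\ge2$. Also $\binom Nj\ge(N/j)^j$.

If $k+1\le N^{1/8}$, a union bound over sets of at most $m/2$ centers shows that $\mathcal D$ has conditional probability at most

$$
\sum_{2\le j\le N/2}\min\{2^k,(k+1)^j\}(j/N)^{j/2}\le\sum_{j\ge2}N^{-j/8}+\sum_{j>\sqrt N}2^{k-j/2}\le CN^{-1/4}.
$$

Since $\lambda$ depends only on the block sizes, Lemma A.2(a) handles this case.

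By Lemma A.2(b), the event $k+1>N^{1/8}$ contributes at most $CN^{q(\beta+2)}\rho_\beta^{qL}\,2^{-N^{1/8}}\,\mathbb E(2\rho_\beta^{-q})^k$. The expectation grows polynomially in $N$, and $\rho_\beta^{qL}\le R_\beta(N,L)$. ∎

**Lemma C.4.** For every $K$, we have $\Delta_q^q\ge c\min(1,R^{\rm bot})$.

*Proof. Step 1.* Write $R=R_\beta(nJ,L)$, with $L<\infty$. We first show that $\Delta_q\ge cR^{1/q}$. By (C.1) and (A.1), we may take $nJ$ large.

For a set $B$ of more than $J/2$ centers, let $\mathbb E_B$ refer to an $\mathsf{Ewens}(\beta)$ partition of its subjects, with truncation density $\lambda_B$. By (C.3), (A.1), and Lemma C.3,

$$
\mathbb E_B(|\lambda_B-1|^q;\mathcal D^c)\ge cR.
$$

Let $q'$ be the conjugate exponent of $q$. By duality and $\chi_{|B|}\ge c$, there is a function $f_B$ on connected partitions such that

$$
\mathbb E_B\{(\lambda_B-1)f_B;\mathcal D^c\}\ge cR^{1/q},
$$

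and $f_B$ has $L^{q'}$ norm one under the Ewens law conditioned on connectedness.

Define $\psi(\tau)=f_{B'}(\tau_{B'})$ if $\hat\sigma$ has a component $B'$ with more than $J/2$ centers, and $\psi=0$ otherwise. If $\sigma$ has a block $B$ with more than $J/2$ centers, then $\psi$ is a function $\psi_B$ of $\tau_B$. If it has no such block, then $\psi=0$.

Given that $B'$ is a component, the product form of the Ewens formula makes $\tau_{B'}$ an Ewens partition conditioned on connectedness. Hence $\|\psi_B\|_{q'}\le1$ and $\|\psi\|_{q'}\le1$. On $\mathcal D^c$ we have $\psi_B=f_B$. On $\mathcal D$ we use Hölder's inequality and Lemma C.3. For large $nJ$, this gives $\mathbb E_B\{(\lambda_B-1)\psi_B\}\ge cR^{1/q}$.

Let $p_B=P(B\in\sigma)$ and $p_B^K=P^{LK}(B\in\sigma)$. Summing over $|B|>J/2$,

$$
\Delta_q\ge\mathbb E\{(\Lambda-1)\psi\}=\sum_Bp_B^K\,\mathbb E_B\{(\lambda_B-1)\psi_B\}+\sum_B(p^K_B-p_B)\,\mathbb E_B\psi_B .
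$$

Truncation only merges blocks, so $\sum_Bp_B^K\ge\sum_Bp_B\ge c$ by (B.3).

Let $M$ be the number of center labels that are at least $K$. Truncation can create or alter a majority block only if $M>J/2$, in which case $M(M-1)\ge J^2/8$. Since $\mathbb E\{M(M-1)\}\le J^2\rho_\alpha^{K-1}$, (C.1) gives

$$
\sum_B|p_B^K-p_B|\le16\rho_\alpha^{K-1}\le C\Delta_q.
$$

Thus $\Delta_q\ge cR^{1/q}-C\Delta_q$, as required. For $q>1$, the lemma now follows from (B.2).

*Step 2.* Let $q=1$, and abbreviate $R_m=R_\beta(mn,L)$. With $Z\sim\mathsf{Poisson}(\beta\log(mn))$, put $d_m=\mathbb E\{\varphi_\beta(Z-L);Z<L\}$. Let $p_m$ be the probability that an $\mathsf{Ewens}(\beta)$ partition of the subjects of $m$ centers is connected and has more than $L$ blocks. We claim that

$$
R_m\le C(d_m+p_m).\tag{C.4}
$$

For bounded $mn$, this follows from $d_m\ge(mn)^{-\beta}\rho_\beta^L$ and (A.1). For large $mn$, (A.6) and Lemma A.3 with $u=1$ give

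$$
R_m\le2d_m+2\,\mathbb P(L\le Z\le i_*)\le2d_m+C\,\mathbb P(k>L).
$$

The truncation density vanishes when $k>L$. Lemma C.3 therefore gives $\mathbb P(k>L)\le p_m+C(mn)^{-1/4}R_m$, and (C.4) follows.

Adding an independent $\mathsf{Poisson}(\beta\log(1+1/m))$ variable to $Z$ shows that $R_{m+1}-R_m\ge cd_m/m$. Hence $\sum_{m\le J/4}d_m/m\le CR$. The terms of $R^{\rm bot}$ with $m>J/4$ also sum to at most $CR$. Therefore

$$
R^{\rm bot}\le CR+C\mu,\qquad\mu=\sum_{m\le J/4}p_m/m .
$$

Let $X$ count the blocks $b$ of $\sigma$ with $|b|\le J/4$ for which $\tau_b$ is connected and has more than $L$ blocks. By (B.3), $\mathbb EX\asymp\mu$. For $m,m'\le J/4$, the expected number of ordered pairs of distinct blocks with these sizes is

$$
\frac{\alpha^2}{mm'}\frac{J!\,(\alpha)_{J-m-m'}}{(J-m-m')!\,(\alpha)_J}\le\frac C{mm'}.
$$

Thus $\mathbb E\{X(X-1)\}\le C\mu^2$, and the Cauchy–Schwarz inequality gives $P(X\ge1)\ge c\min(1,\mu)$.

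When $X\ge1$, some component of $\hat\sigma$ contains more than $L$ distinct values. This event is determined by $\boldsymbol\theta$ and has probability zero under $P^{LK}$. Hence $\Delta_1\ge c\min(1,\mu)$, which together with Step 1 proves the lemma. ∎

*Completion of the proof of Theorem 1.* If $R^{\rm bot}\ge1$, Lemma C.4 gives the lower bound. Suppose that $R^{\rm bot}<1$, and put $C_0=2^{\alpha z_+}$, with $z_+$ computed for $a=\alpha$.

If $R^{\rm top}\le C_0$, then (B.1), Lemma B.1, and Lemma C.2 give

$$
\Delta_q\ge\|\hat\lambda-1\|_q-\|\tilde\Lambda-\lambda(\sigma)\|_q\ge c(R^{\rm top})^{1/q}-C(R^{\rm bot})^{1/q}.
$$

Lemma C.4 gives $(R^{\rm bot})^{1/q}\le C\Delta_q$. Together these yield $\Delta_q^q\ge c(R^{\rm top}+R^{\rm bot})$.

If $R^{\rm top}>C_0$, let $J'$ be the smallest integer with $R_\alpha(J',K)>1$. By (A.1), $2\le J'\le J$ and $R_\alpha(J',K)\le C_0$. Keeping only the first $J'$ centers increases neither $\Delta_q$ nor $R^{\rm bot}$. The previous case then gives $\Delta_q\ge c$. ∎

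## REFERENCES

Antoniak, C. E. (1974), "Mixtures of Dirichlet Processes With Applications to Bayesian Nonparametric Problems," *The Annals of Statistics*, 2, 1152–1174.

Ascolani, F. (2026), "Posterior Concentration and Adaptation of the Mixing Measure in Dirichlet Process Mixtures," arXiv:2606.29109.

Bhadra, S., and Daniels, M. J. (2026), "Variational Bayes and Truncation Approximations for Enriched Dirichlet Process Mixtures," arXiv:2603.12427.

Burns, N., and Daniels, M. J. (2023), "Truncation Approximation for Enriched Dirichlet Process Mixture Models," arXiv:2305.01631.

Camerlenghi, F., Dunson, D. B., Lijoi, A., Prünster, I., and Rodríguez, A. (2019), "Latent Nested Nonparametric Priors," *Bayesian Analysis*, 14, 1303–1356.

Campbell, T., Huggins, J. H., How, J. P., and Broderick, T. (2019), "Truncated Random Measures," *Bernoulli*, 25, 1256–1288.

Catalano, M., and Lavenant, H. (2024), "Hierarchical Integral Probability Metrics: A Distance on Random Probability Measures With Low Sample Complexity," arXiv:2402.00423.

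Chakrabarti, A., Ni, Y., Jiang, Y., and Mallick, B. K. (2026), "Nested Atoms Model With Application to Clustering Big Population-Scale Single-Cell Data," arXiv:2604.11731.

Denti, F., Camerlenghi, F., Guindani, M., and Mira, A. (2023), "A Common Atoms Model for the Bayesian Nonparametric Analysis of Nested Data," *Journal of the American Statistical Association*, 118, 405–416.

Donnelly, P., and Tavaré, S. (1986), "The Ages of Alleles and a Coalescent," *Advances in Applied Probability*, 18, 1–19.

Ewens, W. J. (1972), "The Sampling Theory of Selectively Neutral Alleles," *Theoretical Population Biology*, 3, 87–112.

Ishwaran, H., and James, L. F. (2001), "Gibbs Sampling Methods for Stick-Breaking Priors," *Journal of the American Statistical Association*, 96, 161–173.

——— (2002), "Approximate Dirichlet Process Computing in Finite Normal Mixtures: Smoothing and Prior Information," *Journal of Computational and Graphical Statistics*, 11, 508–532.

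Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L., and Broderick, T. (2020), "Independent Finite Approximations for Bayesian Nonparametric Inference," arXiv:2009.10780.

Pitman, J., and Yakubovich, Y. (2017), "Extremes and Gaps in Sampling From a GEM Random Discrete Distribution," *Electronic Journal of Probability*, 22; arXiv:1701.06294.

Rodríguez, A., Dunson, D. B., and Gelfand, A. E. (2008), "The Nested Dirichlet Process" (with discussion), *Journal of the American Statistical Association*, 103, 1131–1154.
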